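# Near-Optimal Stochastic Model Predictive Control for Strictly Feasible Constrained Linear Systems Using Distribution Steering

Claude

*Autonomous unpublished manuscript*

## Abstract

We construct a stochastic model predictive controller (SMPC) whose average cost is within any prescribed $\varepsilon$ of the optimum over all causal policies. The plant is linear, stabilizable and detectable, with additive Gaussian noise. The chance constraints are polyhedral with the origin in their interior, and some mean-square bounded policy is assumed to meet them with a uniform slack. The controller is randomized and solves a linear program at each step. This program is initially and recursively feasible, and the chance constraints hold in closed loop at all times. For a fixed number of inequalities, and fixed bounds on the norms, the decay rate and the slack, the program has size $\exp(O(\log^2(2/\varepsilon)))$ in every state, input and noise dimension. If the number of inputs is also fixed and the noise is uniformly nondegenerate, a randomized algorithm computes a controller with the same closed-loop guarantees in polynomial time. When the number of inequalities is not fixed, approximating the optimal cost is NP-hard.

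## 1 Introduction

Model predictive control handles constraints by planning over a finite horizon and replanning after each measurement. Under Gaussian noise, state constraints can usually be met only with a prescribed probability, which leads to stochastic MPC (SMPC). Three properties are then sought. The online problem should remain solvable, the chance constraints should hold in closed loop, and the long-run cost should be small.

Analytic SMPC methods plan over affine policies. Tube methods fix the feedback gain offline, while affine parameterization methods optimize it online. Farina et al. [2] keep the latter type of problem solvable by returning to a predicted distribution when the measured state is infeasible. Okamoto and Tsiotras [1] combine this device with covariance steering. Their main result, Theorem 3 of [1], asserts recursive feasibility and bounds the average predicted cost by

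$$\ell_{\max}=\operatorname{tr}\big((Q+\tilde K^\top R\tilde K)\Sigma_f\big),$$

where the terminal gain $\tilde K$ assigns the terminal covariance $\Sigma_f$.

Later work established constraint satisfaction in closed loop. Hewing et al. [3] and Köhler and Zeilinger [4] did so for fixed gains. Knaup and Tsiotras [5] did so for covariance steering initialized at predicted moments. The closest result is that of Bartos et al. [6]. Building on Wang and Gros [7], they optimize the feedback from the measured state and recondition the risk levels at every step.

The cost guarantee has changed less. In [3, 4, 6] it is still the cost of a fixed linear terminal feedback. Schießl et al. [8] prove performance bounds under dissipativity and terminal conditions, and their implementable linear-quadratic scheme also uses a fixed linear feedback. When chance constraints are active in steady state, the cost of every affine policy can exceed the optimum by an arbitrarily large factor (Section 5.1).

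Nonlinear policies can be optimized through linear programs over occupation measures [9, 10]. Finite approximations, such as [11], treat time-averaged or discounted constraints and use grids that grow exponentially with the state dimension. Random sampling avoids the grid when transition densities are uniformly bounded [12]. For Gaussian kernels, however, that bound is itself exponential in the dimension.

This paper makes three contributions, under the assumptions of Section 2.

First, we replace $\ell_{\max}$ by $\ell^*+\varepsilon$, where $\ell^*$ is the optimum over all causal policies (Theorem 1). The scheme, called distribution steering SMPC (DS-SMPC), is recursively feasible and meets individual or joint chance constraints in closed loop. It needs strict feasibility by some causal policy, but no affine policy has to be feasible. Its size has a bound that does not involve the dimensions of the plant.

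Second, we obtain the same closed-loop guarantees in randomized time polynomial in the state dimension and $1/\varepsilon$ (Theorem 2). Here the noise is nondegenerate, and the numbers of inputs and inequalities and the conditioning parameters are fixed.

Third, we show that the problem is NP-hard when the number of inequalities varies (Proposition 3).

Several tools are borrowed: occupation measures and mixtures of policies [9], Krylov projection [13], reconditioning [6, 7], terminal equality constraints [14], random meshes [12], and multiplicative weights [15]. What we add is a finite model of logarithmic dimension that imitates every causal policy. Its re-initializations are charged to the risk budget, so that the constraints hold at each time. Our programs are much larger than those of [1, 6], and we make no claim of practical speed.

Section 2 states the problem, and Section 3 builds the finite model. Section 4 gives the controller and the two theorems. Section 5 contains two examples, and Section 6 concludes.

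## Notation

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$. The standard normal distribution function is $\Phi$, the indicator of an event is $\mathbf 1\{\cdot\}$, and $t_+=\max\{t,0\}$. Input and noise sequences are zero at negative times. Constants in $O(\cdot)$ are absolute unless stated otherwise.

## 2 Problem Statement

### 2.1 Problem Formulation

Consider

$$x_{k+1}=Ax_k+Bu_k+Dw_k,\tag{1}$$

with measured state $x_k\in\mathbb R^{n_x}$, given $x_0$, input $u_k\in\mathbb R^{n_u}$, and independent $w_k\sim\mathcal N(0,I_{n_w})$. Under a *causal policy*, $u_k$ is a measurable function of $x_0,\dots,x_k$ and of a random seed independent of the noise. Probabilities are taken over both noise and seed.

We are given $m$ inequalities $\alpha_{x,j}^\top x+\alpha_{u,j}^\top u\le\beta_j$ with $\beta_j>0$, divided into groups. A causal policy is *admissible* if

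$$\Pr(\text{some inequality of group } i \text{ fails at time } k)\le p_i\qquad\text{for all } i \text{ and } k\ge0.\tag{2}$$

Groups of size one give the constraints used in [1]. Larger groups give joint constraints without Boole's inequality. Let $\ell(x,u)=x^\top Qx+u^\top Ru$ with $Q\succeq0$ and $R\succ0$, and define

$$\ell^*=\inf_{\text{admissible policies}}\ \limsup_{T\to\infty}\frac1T\sum_{k<T}\mathbb E\,\ell(x_k,u_k).$$

**Assumption 1.** The pair $(A,B)$ is stabilizable and $(A,Q^{1/2})$ is detectable.

Let $P$ be the stabilizing Riccati solution and $K$ the LQR gain. Put $S=R+B^\top PB$ and $\ell_0=\operatorname{tr}(D^\top PD)$. Substitute $u_k=Kx_k+S^{-1/2}v_k$ and divide each inequality by $\beta_j$. This gives

$$x_{k+1}=Fx_k+Gv_k+Dw_k,\qquad y_k=Cx_k+Hv_k\in\mathbb R^m,\tag{3}$$

where $F=A+BK$ is Schur stable. Let $y^{(i)}$ be the largest entry of $y$ in group $i$. Then (2) reads $\Pr(y_k^{(i)}>1)\le p_i$. For square-integrable inputs, completing the square gives

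$$\sum_{k<T}\mathbb E\,\ell(x_k,u_k)=T\ell_0+\sum_{k<T}\mathbb E\|v_k\|^2+x_0^\top Px_0-\mathbb E\,x_T^\top Px_T.\tag{4}$$

Choose state coordinates in which $\|F\|\le\rho$ for some $\rho\in[1/2,1)$. In these coordinates, let $\Gamma\ge1$ bound $\|G\|$, $\|D\|$, $\|C\|$, $\|H\|$ and $\|x_0\|$.

**Assumption 2.** There are $\delta\in(0,1/2]$, $M\ge1$ and a causal policy such that, for all $i$ and $k$,

$$\Pr(y_k^{(i)}>1-\delta)\le p_i-\delta,\qquad \mathbb E\|v_k\|^2\le M.$$

The design uses $\delta$ and $M$, but not the policy. By (4), $\ell^*\le\ell_0+M$.

### 2.2 Covariance Steering SMPC

The design of [1] treats individual constraints with $p_i<1/2$. It uses a stabilizing gain $\tilde K$ with stationary covariance $\Sigma_f$, and a set $\mathcal X_f^\mu$ invariant under $A+B\tilde K$. The chance constraints must hold for $u=\tilde Kx$ and $x\sim\mathcal N(\mu,\Sigma_f)$ whenever $\mu\in\mathcal X_f^\mu$. Initial feasibility means that a finite affine plan meets the constraints and ends with mean in $\mathcal X_f^\mu$ and covariance at most $\Sigma_f$.

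**Proposition 1.** Let Assumption 1 hold. Suppose that the conditions above hold with $(1-\delta)\beta_i$ and $p_i-\delta$ in place of $\beta_i$ and $p_i$. Then Assumption 2 holds for some $M$, and

$$\ell^*\le\ell_{\max}-\delta(\ell_{\max}-\ell_0).$$

*Proof.* Apply the initial plan and then $u=\tilde Kx$. After the plan ends, the state is Gaussian with mean in $\mathcal X_f^\mu$ and covariance at most $\Sigma_f$. This policy therefore satisfies Assumption 2, and its average cost is $\ell_{\max}$. Follow it with probability $1-\delta$, and follow $u=Kx$ otherwise. The mixture is admissible and has the stated cost. ∎

So for small $\varepsilon$, the bound $\ell^*+\varepsilon$ is strictly below $\ell_{\max}$, unless $\tilde K$ already attains the unconstrained optimum.

## 3 A Finite Model for Distribution Steering

Fix $\varepsilon\in(0,1]$ and set

$$\Lambda=\frac{m\Gamma M}{\varepsilon\delta(1-\rho)},\qquad \sigma=\frac{\varepsilon\delta}{32M}.$$

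For an integer $L\ge1$, define

$$q=m(L+1),\qquad \eta=\frac{\sigma}{4q^{3/2}},\qquad \bar h=\frac{\eta^2(1-\rho)}{3\Gamma^2},\qquad h=\frac{\bar h}{\sqrt q},$$

$$r^2=\frac{8M(L+1)}{\delta},\qquad r_w=1+\Gamma\Big(\sqrt q+3\sqrt{\log(4\Gamma/h)}\Big),\qquad r_s=\frac{\Gamma r+r_w+1}{1-\rho}.$$

Take the least $L$ for which

$$\rho^Lr_s\le\bar h.\tag{5}$$

Since $r_s/\bar h\le(\Lambda L)^{O(1)}$, we have $L=O(\log\Lambda/(1-\rho))$. Note also that $10\eta^2\le\sigma/2$ and $2\eta\le\delta$.

**Projection.** Let the columns of $V$ be an orthonormal basis of the span of the columns of $(F^\top)^jC^\top$, $0\le j<L$. This space has dimension $d\le\min\{n_x,mL\}$. Put

$$\hat F=V^\top FV,\qquad \hat G=V^\top G,\qquad \hat D=V^\top D,\qquad \hat C=CV,$$

and rotate the basis so that $\hat D\hat D^\top$ is diagonal. Then $\|\hat F\|\le\rho$. Because $CF^jVV^\top=CF^j$ for $j<L$, induction gives

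$$\hat C\hat F^jV^\top=CF^j,\qquad 0\le j<L.\tag{6}$$

**Quantization.** Let $[\cdot]$ denote rounding to the nearest point of $h\mathbb Z^d$, and let $\mathcal S=\{s\in h\mathbb Z^d:\|s\|\le r_s\}$. The rows of $\hat G$ and $H$ span an input subspace of dimension $d_u\le\min\{n_u,q\}$. Let $\mathcal U$ consist of the points of this subspace that have norm at most $r$ and coordinates in $h\mathbb Z$, in a fixed orthonormal basis.

Set $\omega_k=[\hat Dw_k]$ if this vector has norm at most $r_w$, and $\omega_k=0$ otherwise. The controller can compute $\omega_k$ from $x_k$, $v_k$ and $x_{k+1}$. Its law is given by sums of products of univariate normal probabilities.

A standard normal $g\in\mathbb R^d$ satisfies $\Pr(\|g\|>\sqrt d+t)\le e^{-t^2/2}$. Hence the second case in the definition of $\omega_k$ has probability at most $(h/4\Gamma)^4$. Since $\mathbb E\|\hat Dw_k\|^4\le3\Gamma^4q^2$, the Cauchy–Schwarz inequality gives

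$$\|\omega_k-\hat Dw_k\|_{L^2}\le\bar h.\tag{7}$$

**Dynamics.** The model state is $\zeta=(s,\kappa)\in\mathcal S\times\{0,\dots,L\}$, with $\zeta_0=([V^\top x_0],0)$. An action $a$ consists of an input $v\in\mathcal U$ and, optionally, a *re-initialization*, which replaces $s$ by any chosen point of $\mathcal S$. After this replacement, if there is one,

$$\hat y_k=\hat Cs_k+Hv_k,\qquad s_{k+1}=[\hat Fs_k+\hat Gv_k]+\omega_k.\tag{8}$$

The choice of $r_s$ ensures $s_{k+1}\in\mathcal S$. The counter becomes $\kappa_{k+1}=L$ after a re-initialization, and $(\kappa_k-1)_+$ otherwise.

The risk charge $g_i(\zeta,a)$ equals one if $a$ re-initializes, if $\kappa>0$, or if $\hat y^{(i)}>1-\eta$. Otherwise it is zero. A *model policy* selects $a_k$ from $w_0,\dots,w_{k-1}$ and an independent seed.

We compare plant and model through the truncated output

$$Y_k(v,w)=Hv_k+\mathbf 1\{k<L\}CF^kx_0+\sum_{j<L}CF^j(Gv_{k-1-j}+Dw_{k-1-j}).$$

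Since $C$ has $m$ rows, the plant output satisfies

$$\|y_k-Y_k(v,w)\|_{L^2}\le e_k:=\Gamma^2\sum_{j\ge L}\rho^j\big(1+\sqrt m+\|v_{k-1-j}\|_{L^2}\big).\tag{9}$$

By (5), $e_k\le\eta^2$ if $\|v_t\|_{L^2}\le r$ for all $t$. Minkowski's inequality gives the averaged form

$$\frac1T\sum_{k<T}\mathbb E\|v_k\|^2\le r^2\quad\Longrightarrow\quad\frac1T\sum_{k<T}e_k^2\le\eta^4.\tag{10}$$

The first lemma transfers constraint satisfaction from the model to the plant.

**Lemma 1.** If the inputs of a model policy are applied to (3), then for all $i$ and $k$,

$$\Pr(y_k^{(i)}>1)\le\mathbb E\,g_i(\zeta_k,a_k)+\sigma.$$

*Proof.* Suppose that no re-initialization occurs at times $k-L,\dots,k$. Unroll (8) for $\min\{k,L\}$ steps and use (6). If $k\ge L$, the state $s_{k-L}$ contributes at most $\Gamma\rho^Lr_s\le\Gamma\bar h$ to the output. If $k<L$, the initial rounding contributes at most $\Gamma\bar h$. Hence

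$$\|\hat y_k-Y_k(v,w)\|\le Z_k:=\Gamma\bar h+\Gamma\sum_{j<L}\rho^j\Big(\frac{\bar h}2+\|\omega_{k-1-j}-\hat Dw_{k-1-j}\|\Big).\tag{11}$$

By (7), $\|Z_k\|_{L^2}\le3\Gamma\bar h/(1-\rho)\le\eta^2$.

If $g_i(\zeta_k,a_k)=0$ and $y_k^{(i)}>1$, then (11) applies and $Z_k+\|y_k-Y_k(v,w)\|>\eta$. By (9) and Markov's inequality, this has probability at most $4\eta^2\le\sigma$. ∎

The second lemma goes in the opposite direction. A good policy may place positive probability on the boundary of a constraint, so we shrink its trajectories before rounding them.

**Lemma 2.** Consider a causal policy with square-integrable inputs $\tilde v_k$, outputs $\tilde y_k$ and bounds $e_k$ as in (9). For every $\lambda\in[1/2,1]$ there is a model policy that never re-initializes, satisfies

$$\mathbb E\|v_k\|^2\le\mathbb E\big[\|\tilde v_k\|^2\,\mathbf 1\{\|\tilde v_k\|\le r\}\big],$$

and, for all $b\in\mathbb R$ and whenever $\lambda=1$ or $k\ge L$, satisfies

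$$\Pr(\hat y_k^{(i)}>\lambda b+\eta)\le\Pr(\tilde y_k^{(i)}>b)+(1-\lambda)q^{3/2}+\sum_{j=0}^L\Pr(\|\tilde v_{k-j}\|>r)+8\eta^2+\frac{2e_k^2}{\eta^2}.$$

*Proof.* The relative entropy of $\mathcal N(0,\lambda^2)$ with respect to $\mathcal N(0,1)$ is

$$\tfrac12(\lambda^2-1-2\log\lambda)\le\tfrac32(1-\lambda)^2.$$

By Pinsker's inequality and maximal coupling, we can draw from $w_k$, using fresh randomness, a standard normal $\tilde w_k$ such that

$$\Pr(\hat Dw_k\ne\lambda\hat D\tilde w_k)\le(1-\lambda)\sqrt d.$$

Run the given policy on a simulated plant driven by $\tilde w$. If $\|\tilde v_k\|>r$, put $v_k=0$. Otherwise, project $\lambda\tilde v_k$ onto the input subspace and round each coordinate toward zero to obtain $v_k\in\mathcal U$. This is a model policy, and it satisfies the cost bound.

Consider the event that the coupling succeeds at times $k-L,\dots,k-1$ and that $\|\tilde v_t\|\le r$ at times $k-L,\dots,k$. The probability of its complement is bounded by the second and third terms in the claim.

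By (6), $Y_k$ depends on the inputs and noise only through $Hv$, $\hat Gv$ and $\hat Dw$. On this event, if $\lambda=1$ or $k\ge L$, it follows that

$$\|Y_k(v,w)-\lambda Y_k(\tilde v,\tilde w)\|\le\bar h\Big(\Gamma+\frac{\Gamma^2}{1-\rho}\Big)\le\eta^2.$$

Together with (11), this gives

$$\|\hat y_k-\lambda\tilde y_k\|\le Z_k+\eta^2+\|\tilde y_k-Y_k(\tilde v,\tilde w)\|.$$

The right-hand side has $L^2$ norm at most $2\eta^2+e_k$. It therefore exceeds $\eta$ with probability at most $8\eta^2+2e_k^2/\eta^2$. ∎

Apply Lemma 2 to the policy of Assumption 2, with $\lambda=1$ and $b=1-\delta$. Since $(L+1)M/r^2=\delta/8$, we obtain a model policy without re-initializations such that

$$\mathbb E\,g_i(\zeta_k,a_k)\le p_i-\delta/2,\qquad\mathbb E\|v_k\|^2\le M\qquad\text{for all } i,k.\tag{12}$$

We call it the *cautious policy*. It is used only in the proofs.

## 4 DS-SMPC Controller Design

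### 4.1 DS-SMPC Formulation

Let $\pi$ be a probability distribution on state-action pairs of the model. Write $\pi^-$ for its state marginal and $\pi^+$ for the law of the next state. Let $c(\pi)$ and $g_i(\pi)$ be the means of $\|v\|^2$ and $g_i$ under $\pi$. All four are linear in $\pi$. Under any model policy, the successive state-action laws satisfy $\pi_{k+1}^-=\pi_k^+$.

We use the horizon

$$N=L+\left\lceil\frac{(L+1)\log(1/(2\sigma))}{\log(1+\delta/4)}\right\rceil.$$

At time $k$, the controller solves the following linear program over distributions $\pi_{k|k},\dots,\pi_{k+N-1|k}$:

$$\boxed{\begin{aligned}\min\quad&\sum_{t=k}^{k+N-1}c(\pi_{t|k})\\ \text{subject to}\quad&\pi_{k|k}^-(\zeta_k)=1,\\ &\pi_{t+1|k}^-=\pi_{t|k}^+,\qquad k\le t<k+N-1,\\ &g_i(\pi_{t|k})\le\bar p_{i,t|k},\qquad k\le t<k+N,\ \text{all } i,\\ &\pi_{k+N-1|k}^+=\nu_k.\end{aligned}}\tag{13}$$

Let $\pi^*_{t|k}$ be a solution, chosen by a fixed rule. The controller draws $a_k$ from $\pi^*_{k|k}$, applies $u_k=Kx_k+S^{-1/2}v_k$, and updates $\zeta$ from the next measurement. The risk levels $\bar p_{i,t|k}$ and the terminal law $\nu_k$ are specified below.

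#### 4.1.1 Distribution Assignment

The following notion takes the place of an assignable covariance.

**Definition 1.** A distribution $\pi$ is *assignable* if $\pi^+=\pi^-$ and it is supported on pairs with $\kappa=0$ and no re-initialization.

The terminal distribution $\pi^f$ is a solution of the linear program

$$\min\{c(\pi):\ \pi\text{ assignable},\ \ g_i(\pi)\le p_i-3\sigma\text{ for all } i\}.\tag{14}$$

Let $\nu^f$ be its state marginal and $\phi^f$ its conditional law of the action given the state. Here and below, conditional laws are defined arbitrarily at states of probability zero.

**Proposition 2.** Under Assumptions 1 and 2, problem (14) is feasible and $c(\pi^f)\le\ell^*-\ell_0+\varepsilon/2$.

*Proof.* Take a model policy without re-initializations, and let $\bar\pi$ be the average of its first $T$ state-action laws. Then $\|\bar\pi^+-\bar\pi^-\|_1\le2/T$, so every limit point of these averages is assignable. In particular, the cautious policy gives an assignable $\pi^0$ with

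$$g_i(\pi^0)\le p_i-\delta/2,\qquad c(\pi^0)\le M.$$

Next take an admissible policy with average cost at most $\ell^*+\varepsilon/4$, and denote its inputs in (3) by $\tilde v_k$. Put $\bar c=\ell^*-\ell_0+\varepsilon/4\le2M$. By detectability, $A-WQ^{1/2}$ is Schur stable for some matrix $W$. The identity

$$x_{k+1}=(A-WQ^{1/2})x_k+WQ^{1/2}x_k+Bu_k+Dw_k$$

then gives $\sum_{k\le T}\mathbb E\|x_k\|^2=O(T)$, with a constant depending on the plant and the policy. Hence $\liminf_T\mathbb E\|x_T\|^2/T=0$.

By (4), there is a subsequence along which $T^{-1}\sum_{k<T}\mathbb E\|\tilde v_k\|^2$ converges to a limit at most $\bar c<r^2$. Along a further subsequence,

$$\frac1T\sum_{k<T}\mathbb E\big[\|\tilde v_k\|^2\,\mathbf 1\{\|\tilde v_k\|>r\}\big]\longrightarrow\chi\in[0,\bar c].$$

Apply Lemma 2 with $\lambda=1-2\eta$ and $b=1$, average over time, and use (10). Since $2\eta q^{3/2}+10\eta^2\le\sigma$, a limit point $\pi^1$ satisfies

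$$g_i(\pi^1)\le p_i+\sigma+\frac{(L+1)\chi}{r^2}=p_i+\sigma+\frac{\delta\chi}{8M},\qquad c(\pi^1)\le\bar c-\chi.$$

Discarding large inputs has added risk but saved cost, and the saving pays for removing that risk. Let $\theta=(\varepsilon+\chi)/(4M)\le3/4$ and $\pi=(1-\theta)\pi^1+\theta\pi^0$. This distribution is assignable, and

$$g_i(\pi)\le p_i+\sigma+\frac{\delta\chi}{8M}-\frac{\theta\delta}2=p_i-3\sigma,\qquad c(\pi)\le\bar c-\chi+\theta M\le\bar c+\frac\varepsilon4.\qquad∎$$

#### 4.1.2 Initialization

At time zero, set $\bar p_{i,t|0}=p_i-\sigma$ and $\nu_0=\nu^f$. Later values are obtained by reconditioning, as in [6, 7].

Once $\zeta_{k+1}$ is known, start the model there. At times $k<t<k+N$, use the conditional action laws of $\pi^*_{t|k}$. At time $k+N$, use $\phi^f$. Denote the resulting state-action laws by $\pi^\circ_{t|k+1}$, and set

$$\bar p_{i,t|k+1}=g_i(\pi^\circ_{t|k+1}),\qquad\nu_{k+1}=(\pi^\circ_{k+N|k+1})^+.\tag{15}$$

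#### 4.1.3 Recursive Feasibility and Performance

**Theorem 1.** Let Assumptions 1 and 2 hold, and let $\varepsilon\in(0,1]$. Then DS-SMPC has the following properties.

a) Problem (13) is feasible at $k=0$, and at every later time for every noise realization.

b) The closed loop satisfies the chance constraints (2) at all times.

c) We have $\sup_k\mathbb E\|x_k\|^2<\infty$ and, for every $T\ge1$,

$$\frac1T\sum_{k<T}\mathbb E\,\ell(x_k,u_k)\le\ell^*+\varepsilon+\frac{Nr^2+x_0^\top Px_0}{T}.$$

d) We have $L=O(\log\Lambda/(1-\rho))$ and $N=O(L\log\Lambda/\delta)$. Programs (13) and (14) have at most $\Lambda^{O(\min\{n_x+n_u,\ mL\})}$ variables and constraints.

*Proof.* a) We construct a feasible point at $k=0$. Let $\vartheta=(1+\delta/4)^{-1/(L+1)}$, and draw an independent time $\tau\ge0$ with $\Pr(\tau>t)=\vartheta^{t+1}$. Follow the cautious policy before $\tau$. At time $\tau$, re-initialize $s$ according to $\nu^f$. From then on, choose the inputs by $\phi^f$, ignoring the counter.

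Given $\tau$, the state-action law is $\pi^f$ at every time $t>\tau+L$. Since $\delta/2-3\sigma\ge\delta/4$, (12) and (14) give

$$\mathbb E\,g_i(\zeta_t,a_t)\le p_i-3\sigma-\frac\delta4\Pr(\tau>t)+\Pr(t-L\le\tau\le t).$$

The last term is at most $\vartheta^{t-L}-\vartheta^{t+1}=\frac\delta4\Pr(\tau>t)$. So the risk is at most $p_i-3\sigma$ at every time.

Now replace $\tau$ by $\min\{\tau,N-L-1\}$. This changes the run with probability at most $\vartheta^{N-L}\le2\sigma$, so all risks are at most $p_i-\sigma$. The state $\zeta_N$ now has law exactly $\nu^f$. The state-action laws of this policy are therefore feasible for (13).

At each later time, $\pi^\circ_{\cdot|k}$ is feasible by (15). The feasible sets are compact, so the minima exist.

b) Condition on the history just before $a_k$ is drawn. Then $\zeta_{k+1}$ has law $(\pi^*_{k|k})^+$. The laws $\pi^\circ_{t|k+1}$ are obtained by propagating the point mass at $\zeta_{k+1}$ linearly, so

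$$\mathbb E\,\pi^\circ_{t|k+1}=\mathbb E\,\pi^*_{t|k},\qquad k<t<k+N.\tag{16}$$

Likewise, $\mathbb E\,\pi^\circ_{k+N|k+1}$ has state marginal $\mathbb E\,\nu_k$ and action law $\phi^f$. Since $\pi^f$ is assignable, induction from $\nu_0=\nu^f$ gives

$$\mathbb E\,\nu_k=\nu^f,\qquad\mathbb E\,\pi^\circ_{k+N|k+1}=\pi^f.\tag{17}$$

Fix $t$. By (15) and (16), $\mathbb E\,g_i(\pi^*_{t|k})$ is nonincreasing in $k$ for $\max\{0,t-N+1\}\le k\le t$. If $t<N$, its first value is at most $p_i-\sigma$. If $t\ge N$, its first value is at most $g_i(\pi^f)$ by (17). Its last value is $\mathbb E\,g_i(\zeta_t,a_t)$, which is thus at most $p_i-\sigma$. Lemma 1 gives (2).

c) The state bound follows from $\|F\|<1$ and $\|v_k\|\le r$. Let $J_k^*\in[0,Nr^2]$ be the optimal value of (13). Comparing with $\pi^\circ_{\cdot|k+1}$ and using (16) and (17), we obtain

$$\mathbb E J^*_{k+1}\le\mathbb E J_k^*-\mathbb E\|v_k\|^2+c(\pi^f).$$

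Hence $\sum_{k<T}\mathbb E\|v_k\|^2\le Tc(\pi^f)+Nr^2$. The claim follows from (4) and Proposition 2.

d) The bounds on $L$ and $N$ follow from their definitions. We have $|\mathcal S|\le(3r_s/h)^d$ and $|\mathcal U|\le(3r/h)^{d_u}$, and both bases are $\Lambda^{O(1)}$. Problem (13) has $N(L+1)|\mathcal S|(|\mathcal S|+1)|\mathcal U|$ variables. Finally, $d+d_u\le\min\{n_x+n_u,2q\}$. ∎

**Remark 1.** No controller satisfying b) has average cost below $\ell^*$. Moreover, any mean-square bounded controller satisfying b) meets the inequalities of Assumption 2 with $\delta=0$. The cost bound is thus optimal up to $\varepsilon$, and the feasibility hypothesis is necessary up to the slack. Unlike [1], we assume slack, $\beta_j>0$ and detectability. We do not need controllability or the condition that the range of $B$ lie in that of $D$.

### 4.2 Polynomial-Time Design

For a fixed plant, the size in Theorem 1 is polynomial in $1/\varepsilon$. Uniformly in the dimensions, it is quasi-polynomial. With nondegenerate noise, sampling gives a bound that is polynomial in both. The resulting controller is computed offline and does not re-solve (13).

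We count real arithmetic operations, roundings, evaluations of elementary functions and of $\Phi$, and draws of uniform or normal variables. Standard matrix factorizations are taken to have polynomial cost.

**Theorem 2.** Let Assumptions 1 and 2 hold, and suppose that $DD^\top\succeq\Gamma^{-2}I$. Fix $m,n_u,\Gamma,\rho,M$ and $\delta$. Given (3), $\varepsilon\in(0,1]$ and $\gamma\in(0,1)$, a randomized algorithm returns, with probability at least $1-\gamma$, an admissible and mean-square bounded policy with average cost at most $\ell^*+\varepsilon$. Both the algorithm and each step of the policy use a number of operations polynomial in $n_x$, $n_w$, $1/\varepsilon$ and $\log(1/\gamma)$. The polynomial depends only on the fixed quantities.

*Proof.* In this proof, constants may depend on the fixed quantities. Then $d$, $L$ and $r_s^2$ are $O(\log(2/\varepsilon))$, while $|\mathcal U|$ and $\log|\mathcal S|$ are polynomial in $1/\varepsilon$.

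*Two planning tasks.* Let $T=\lceil(L+1)/\sigma\rceil$ and $\alpha=\sigma/(3(L+1))$. Consider $T$-step model policies with zero counter and no re-initialization. Their *criteria* are:

- the risks $\mathbb E\,g_i(\zeta_t,a_t)$ for $t<T$, with targets $p_i-3\sigma$;
- the normalized cost $(Tr^2)^{-1}\sum_{t<T}\mathbb E\|v_t\|^2$, with a target $z$.

In Task I, the policy starts at $s_0$ and $z=1$. The cautious policy meets these targets. In Task II, the policy chooses its starting point, and we try every multiple $z$ of $\alpha$ in $[0,1+\alpha]$. When $z\ge c(\pi^f)/r^2$, the rule $\phi^f$ started from $\nu^f$ meets the targets. We call these two policies the comparison policies.

*Best responses.* Fix a convex combination of the criteria. We show how to find a policy whose combined value exceeds that of the comparison policy by at most $\alpha/2$. The combination defines a dynamic program with value functions $J_t:\mathcal S\to[0,1]$, which we approximate on a random mesh as in [12].

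Put $\hat\Sigma=\hat D\hat D^\top\succeq\Gamma^{-2}I$. For $\|b\|\le r_s$, completing the square shows that the density of $\mathcal N(b,\hat\Sigma)$ is at most

$$\Omega=2^{d/2}\exp(\Gamma^2r_s^2/2)$$

times that of $\mathcal N(0,2\hat\Sigma)$. The number $\Omega$ is polynomial in $1/\varepsilon$.

Let $\mu$ be the law of a rounded $\mathcal N(0,2\hat\Sigma)$ vector, and draw $\xi_1,\dots,\xi_n$ independently from $\mu$. For each point $b$ of the form $[\hat Fs+\hat Gv]$, define

$$W_j(b)=\frac{\Pr([\hat Dw]=\xi_j-b)\,\mathbf 1\{\|\xi_j-b\|\le r_w\}}{\mu(\xi_j)}\in[0,\Omega].$$

Mesh points outside $\mathcal S$ have weight zero.

Let $\epsilon_0=\alpha/(100T^2)$, which exceeds $(h/4\Gamma)^4$. For any $J:\mathcal S\to[0,1]$, the mean of $W_j(b)J(\xi_j)$ is then within $\epsilon_0$ of $\mathbb E J(b+\omega)$. By Hoeffding's inequality, the sample mean is within a further $\epsilon_0$, except with probability $2\exp(-2n\epsilon_0^2/\Omega^2)$. Take a union bound over the at most $|\mathcal S|$ points $b$ and the functions $1,J_0,\dots,J_T$. For polynomial $n$, with high probability,

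$$\left|\frac{\sum_jW_j(b)J_t(\xi_j)}{\sum_jW_j(b)}-\mathbb E J_t(b+\omega)\right|\le8\epsilon_0\qquad\text{for all } b,t.\tag{18}$$

Run backward induction on the mesh, with these weighted averages in place of expectations. The stored values define approximate action values at every $s\in\mathcal S$. Averaging and minimization do not increase uniform errors, so these values are accurate to $8T\epsilon_0$. The greedy policy therefore loses at most $16T^2\epsilon_0$ from any starting point. This settles Task I.

In Task II, start at the mesh point of $\mathcal S$ with the least approximate initial value. By (18), its true optimal value is at most $\mathbb E J_0(b+\omega)+24T\epsilon_0$ for every $b$. Since $\nu^f$ is a mixture of the laws of $b+\omega$, the total loss against the comparison policy is at most $40T^2\epsilon_0\le\alpha/2$.

*Meeting all targets.* We use the following guarantee for multiplicative weights [15]. For any sequence of gain vectors in $[-2,2]^{n_c}$, after $O(\alpha^{-2}\log(2n_c))$ rounds, the average of each coordinate exceeds the average weighted gain by at most $\alpha$.

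In each round, compute a best response to the current weights on a fresh mesh. Estimate its criteria to within $\alpha/2$ by simulation, and use the estimates minus the targets as gains. Accept the uniform mixture of the responses if every average gain is at most $2\alpha$.

If the comparison policy meets the targets, each weighted gain is at most $\alpha$, so the mixture is accepted. Every accepted mixture meets its targets to within $3\alpha$. In Task II, keep the least accepted $z$. Its cost per step is at most

$$c(\pi^f)+4\alpha r^2=c(\pi^f)+\varepsilon/3.$$

Polynomial sample sizes make all the estimates valid simultaneously with probability at least $1-\gamma$.

*The controller.* Draw $\tau$ uniformly from $\{0,\dots,T-1\}$, and follow the mixture of Task I before $\tau$. At times $\tau,\tau+T,\tau+2T,\dots$, draw a policy from the mixture of Task II, re-initialize at its starting point, and follow it for $T$ steps.

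At any given time, re-initializations and the counter add at most $(L+1)/T\le\sigma$ to the expected charge. Hence

$$\mathbb E\,g_i(\zeta_k,a_k)\le p_i-3\sigma+3\alpha+\sigma\le p_i-\sigma,$$

and Lemma 1 gives (2). The state is mean-square bounded because $\|v_k\|\le r$. By (4) and Proposition 2, the average cost is at most $\ell^*+\varepsilon/2+\varepsilon/3$. ∎

## 5 Examples

The first example shows how much an affine cost guarantee can lose. The second shows that some restriction on the size of the problem is needed.

### 5.1 Illustrative Example with Scalar Dynamics

Let $x_{k+1}=x_k/2+u_k+w_k$, with $x_0=0$, $Q=0$ and $R=1$. For $p<1/2$ and $z=\Phi^{-1}(1-p)$, impose the two constraints $\Pr(\pm x_k>1.1z)\le p$. The policy $u=-x/2$ satisfies Assumption 2 for small $\delta$.

Under an admissible affine policy the state is Gaussian, so its standard deviation is at most $1.1$. That of $x_k/2+u_k$ is then at most $\sqrt{0.21}<0.46$. For $k\ge1$, that of $x_k/2$ is at least $0.5$. Thus $\mathbb E u_k^2\ge0.04^2$, and every admissible affine policy has average cost at least $0.0016$, whatever the value of $p$.

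Now choose $u_k$ so that $x_k/2+u_k$ is the projection of $x_k/2$ onto $[-z/10,z/10]$. This policy is admissible. Since $|x_{k+1}|\le|x_k|/2+|w_k|$, we have $\mathbb E x_k^4\le48$. Therefore

$$\ell^*\le\sup_k\mathbb E\Big[\frac{x_k^2}4\,\mathbf 1\{|x_k|>z/5\}\Big]\le\frac{300}{z^2}.$$

The ratio of the best affine cost to $\ell^*$ tends to infinity as $p\to0$. The same holds for $\ell_{\max}/\ell^*$, however the terminal gain is chosen.

### 5.2 An Example with Many Constraints

The proof of Theorem 1 shows that $\ell^*\le\ell_0+c(\pi^f)\le\ell^*+\varepsilon/2$. Program (14) therefore approximates $\ell^*$. Unless P = NP, no such approximation can be computed in time polynomial in the dimensions and $\Lambda$.

**Proposition 3.** Approximating $\ell^*$ to within $\varepsilon$ is NP-hard. This holds for individual state constraints under Assumptions 1 and 2, with $\rho=1/2$ and with $\Lambda$ and the dimensions polynomial in $m$.

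*Proof.* We reduce from maximum cut in simple graphs [16]. Take a graph with $n$ vertices, $n_e$ edges and adjacency matrix $\mathsf A$. Let $Q=0$ and $R=I+\mathsf A/(2n)$, and define

$$f=\min\{u^\top Ru:\ |u_i|\ge1\text{ for all } i\}.$$

If the largest $|u_i|$ exceeds one, decreasing it slightly lowers the cost. So the minimum is attained at a sign vector $u^\circ$, and

$$f=n+\frac{n_e-2\operatorname{maxcut}}{n}\le n.$$

Consider the plant with scalar noise and zero initial state given by

$$\xi_{k+1}=w_k,\qquad z^\pm_{i,k+1}=\xi_k\pm u_{i,k},\qquad i=1,\dots,n.$$

With $\delta=n^{-5}/256$, impose the $m=2n$ constraints $\Pr(z^\pm_{i,k}>\delta)\le1/4+\delta$. The state matrix is nilpotent, and rescaling $\xi$ gives $\rho=1/2$ with polynomial $\Gamma$. The policy $u_k=\pm(\xi_k)_+u^\circ$, with a fair random sign, satisfies Assumption 2 with $M=n$. It also shows that $\ell^*\le f/2$.

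Conversely, take an admissible policy and $k\ge1$. If $\xi_k>\delta$, at least one of the two constraints with index $i$ fails at time $k+1$. Both fail if $|u_{i,k}|<\xi_k-\delta$. Hence

$$\Pr(|u_{i,k}|<\xi_k-\delta)\le\tfrac12+2\delta-\Pr(\xi_k>\delta)\le3\delta.$$

So $u_k^\top Ru_k\ge f(\xi_k-\delta)_+^2$ outside an event of probability at most $3n\delta$. Using $\mathbb E(\xi_k-\delta)_+^2\ge1/2-\delta$, $\mathbb E\xi_k^4=3$ and the Cauchy–Schwarz inequality, we obtain

$$\ell^*\ge f\big(\tfrac12-\delta-3\sqrt{n\delta}\big)\ge\frac f2-\frac1{4n}.$$

The possible values of $f/2$ are $1/n$ apart. An estimate of $\ell^*$ to within $\varepsilon=1/(4n)$ therefore determines the maximum cut. ∎

## 6 Conclusions

For strictly feasible problems with a stabilizable and detectable plant, steering the distribution of a small finite model lowers the SMPC cost guarantee from the cost of a linear terminal feedback to within $\varepsilon$ of the causal optimum. Recursive feasibility and closed-loop constraint satisfaction are retained. The size of the model is governed by the number of inequalities and the decay rate of the LQR loop, so it has a bound independent of the state dimension.

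The exponents in our bounds are large, and the results concern what is attainable rather than real-time implementation. We do not know whether the polynomial bound of Theorem 2 extends to degenerate noise or to an unrestricted number of inputs.
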